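\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\BX}{\mathbb{X}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\BK}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\PX}{P_{\scriptscriptstyle X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The Price of Exact Distribution-Free Tests for the
Regression Function of Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
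We determine how much power a test for the regression function of binary
classification can lose by being exact and distribution-free. The benchmark is
an oracle that knows the input distribution. Consider an arbitrary model class
and a candidate function bounded away from $\pm1$, and suppose that, for every
input distribution, the oracle detects $L_2$ deviations of order $N^{-\gamma}$
from $N$ observations. We construct a resampling test which does not know the
input distribution, has an exact type I error probability, and attains the same
rate up to a constant whenever $\gamma>1/4$. For $\gamma<1/4$ it attains
$N^{-\gamma/(2-4\gamma)}$, and we prove that this cannot be improved, even for
convex symmetric classes. At $\gamma=1/4$ our bounds differ by a logarithmic
factor. In all regimes the additional observations may be unlabeled: the test
needs only a constant multiple of the oracle's labels.
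\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} binary classification we observe independent copies of a
pair $(X,Y)$, where input $X$ takes values in a measurable space $\BX$ and
$Y\in\{-1,1\}$. Their law is described by two objects, the input distribution
$\PX$ and the regression function $f_*(x)\doteq\EE[\,Y\,|\,X=x\,]$
\cite{dgl}. Validating a probabilistic classifier $f$ means testing $f_*=f$, and
in this problem $\PX$ is an infinite dimensional nuisance parameter.

Tam\'as and Cs\'aji \cite{tc21}, building on \cite{ct19}, eliminated this
nuisance by redrawing the labels from the candidate $f$. Their tests have an
exact level for every $\PX$ and every sample size, and they are consistent when
the underlying point estimator is. Finite-sample power bounds were later given
for classes of finite pseudo-dimension \cite{tc23}. Some restriction on $f_*$ is
unavoidable for uniform guarantees, cf.\ \cite{barber}. These results leave a
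basic question open: for a given model class, how many more observations does a
distribution-free test need than a test designed for the true $\PX$?

Minimax testing rates are well understood in Gaussian models \cite{is03}, and
for smooth regression functions under a known or regular design
\cite{isap,ms18}. For H\"older smoothness $s$ in dimension $d$ and an unknown
regular design, Guerre and Lavergne \cite{gl02} obtained the optimal rate
$N^{-2s/(4s+d)}$ provided that $s\ge d/4$, that is, provided that the rate is no
slower than $N^{-1/4}$. The effect of an unknown design has also been studied
for linear models \cite{kv18}, for testing classes of Boolean functions
\cite{bfh21}, and recently for variance estimation in H\"older classes
\cite{ap26,dmrw26}. The value of knowing $\PX$ for learning is examined in
\cite{gopfert}. For testing against a general class, the only comparison we are
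aware of is the following elementary one. We may run the oracle's test, which
needs $n$ observations, on the empirical distribution of $N$ inputs. An input
drawn twice would need two independent labels, which we do not have, hence we
must take $N$ of order $n^2$. This halves the exponent of the rate.

Our main result is the sharp comparison, valid for arbitrary model classes. If
the oracle needs $O(\eps^{-\kappa})$ observations to detect deviations of size
$\eps$, then for $\kappa\ne4$ an exact distribution-free test needs
\begin{equation}\label{eq:main}
O\big(\eps^{-\kappa}\big)\text{ labels}\quad\text{and}\quad
O\big(\eps^{-\max\{\kappa,\,2\kappa-4\}}\big)\text{ inputs},
\end{equation}
and neither order can be reduced in general. Thus the threshold $N^{-1/4}$, known
from H\"older classes, is not tied to smoothness. For every class with a faster
oracle rate, distribution-freeness costs only a constant, while for every slower
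rate there is a class where it costs a power of the sample size. We need no
convexity or entropy conditions, and the oracle's tests can be of any form.

The key step is Theorem~\ref{thm:norm}, which compares two kernel mean
embeddings of a prior on the model class. One of them corresponds to a single
label per input and the other to repeated labels. We combine it with two known
tools: the second moment method \cite{is03}, and reverse hypercontractivity
\cite{borell,mos13}, which was applied to hypothesis testing in \cite{lvv}.

\section{Model Classes and Oracle Tests}

\subsection{Assumptions}
Let $\CF$ be a class of measurable $\BX\to[-1,1]$ functions and let $f$ be a
measurable candidate function. We write $[N]\doteq\{1,\dots,N\}$ and assume the
following.
\begin{itemize}
\item[A0] The pairs $(X_i,Y_i)$, $i\in[N]$, are i.i.d. Sample $\CD_0$ consists of
all $N$ inputs and the first $\ell$ labels, $1\le\ell\le N$.
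\item[A1] There is a countable $\CF_0\subseteq\CF$ such that each member of $\CF$
is a pointwise limit of a sequence in $\CF_0$.
\item[A2] There is a $b<1$ with $|f(x)|\le b$ for all $x\in\BX$.
\end{itemize}
The usual supervised setting is $\ell=N$. Assumption A1 only serves
measurability, and A2 concerns the candidate, not the true function. Deviations
are measured on the scale of conditional probabilities, so we put
\[
g_*\doteq(f_*-f)/2,\qquad \CG\doteq\{(\tilde f-f)/2:\tilde f\in\CF\},
\]
and define $\CG_0$ from $\CF_0$ in the same way. These functions take values in
$[-1,1]$. The norm of $L_2(\mu)$ is denoted by $\norm{\cdot}_\mu$.

\subsection{The Benchmark}
\begin{definition}[oracle test]
Let $\mu$ be a distribution on $\BX$. An \emph{oracle test for $\mu$ at distance
$a$} is a possibly randomized test based on i.i.d.\ labeled observations with
$\PX=\mu$, which rejects with probability at most $1/3$ if $f_*=f$, and with
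probability at least $2/3$ if $f_*\in\CF$ and $\norm{g_*}_\mu\ge a$.
\end{definition}
Such a test may depend on $\mu$ in any way, and it need not be valid for other
input distributions. We assume that:
\begin{itemize}
\item[B1] There is a function $n:(0,1]\to[1,\infty)$, with $a^2n(a)$
nonincreasing, such that for every finitely supported $\mu$ and every
$a\in(0,1]$ some oracle test for $\mu$ at distance $a$ uses at most $n(a)$
observations.
\end{itemize}
The monotonicity only says that the bound $n$ grows at least as fast as the
parametric $a^{-2}$ when $a\to0$. The price of not knowing $\PX$ is governed by
\begin{equation}\label{eq:S}
S(\eps)\doteq\sum_{j\ge0:\;2^j\eps\le1}(2^j\eps)^4\,n(2^j\eps),
\qquad \eps\in(0,1].
\end{equation}
Note that $S(\eps)\ge\eps^4n(\eps)$ and $S(\eps)\ge1/16$. A standard source of
oracle tests is the projection statistic, cf.\ \cite{is03,isap}.

\begin{proposition}\label{prop:proj}
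Suppose that every $g\in\CG$ is within distance $a/2$ of a subspace of $L_2(\mu)$
of dimension at most $d$, where $d\ge1$ and $a\in(0,1]$. Then there is an oracle
test for $\mu$ at distance $a$ with at most $C\sqrt d/a^2$ observations, where
$C$ is an absolute constant.
\end{proposition}

\section{Kernel Mean Embeddings of Priors}

\subsection{The All-Subsets Kernel}
In this section $x=(x_1,\dots,x_N)\in\BX^N$ is arbitrary and fixed. We write
$g_i\doteq g(x_i)$ and, for nonempty $I\subseteq[N]$,
\[
\norm{g}_I^2\doteq\frac1{|I|}\sum_{i\in I}g_i^2 .
\]
For $t>0$ consider the feature map of the all-subsets kernel \cite{stc},
\begin{gather*}
\varphi(g)\doteq\Big(t^{|I|/2}\prod_{i\in I}g_i\Big)_{I\subseteq[N]}
\in\RR^{2^N},\\
\langle\varphi(g),\varphi(g')\rangle=\prod_{i=1}^N(1+t\,g_ig_i').
\end{gather*}
By a \emph{prior} we always mean a finitely supported distribution $\pi$ on
$\CG$. Its kernel mean embedding is $\varphi_\pi\doteq\EE\,\varphi(g)$, where
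$g\sim\pi$. If $g$ and $g'$ are drawn independently from $\pi$, then
\begin{equation}\label{eq:emb}
\norm{\varphi_\pi}^2=\EE\prod_{i=1}^N(1+t\,g_ig_i').
\end{equation}

\subsection{A Lower Bound on the Embeddings}
Quantity \eqref{eq:emb} is the second moment of a likelihood ratio when each
input is labeled at most once. The oracle can label an input repeatedly, hence
B1 directly controls only $\EE\exp(t\sum_ig_ig_i')$. The exponential contains the
squares $g_i^2$, which a single label cannot reveal: if the $g_i$ have
independent symmetric signs, then \eqref{eq:emb} equals $1$, while the
exponential moment can be huge. The next theorem shows that B1, used at all
scales above $\eps$, rules out such a gap once $t$ is of order $1/S(\eps)$. Let
\begin{equation}\label{eq:const}
\sigma\doteq\frac{1-b^2}{12},\qquad
\Delta\doteq\frac{256\,S(\eps)}{\sigma},\qquad
t_\eps\doteq\frac1{48\,\Delta}.
\end{equation}

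\begin{theorem}\label{thm:norm}
Assume A2 and B1, and let $\eps\in(0,1]$ and $0<t\le t_\eps$. For all $N$, all
$x\in\BX^N$ and all priors $\pi$ supported on
$\{g\in\CG:\norm{g}_{[N]}\ge\eps\}$ we have
\begin{equation}\label{eq:M}
\norm{\varphi_\pi}^2\ \ge\ M\doteq\exp\Big(\frac{\sigma tN}{2\,n(\eps)}-3\Big).
\end{equation}
\end{theorem}

The idea is that the squares matter only if, after a suitable tilting of the
prior, we can tell on which inputs $|g|$ is large. An oracle test for the uniform
distribution on those inputs then forces the signs to be correlated, too.

\section{Distribution-Free Hypothesis Tests}

\subsection{Resampling Framework}
We test $H_0:f_*=f$ ($\PX$-a.s.) with the rank tests of \cite{ct19,tc21}. Fix
integers $1\le q<m$ and let $\alpha\doteq1-q/m$. For $j\in[m-1]$, sample $\CD_j$
has the same $N$ inputs as $\CD_0$, and its $\ell$ labels are drawn independently
with means $f(X_i)$. Given a real statistic $Z$, let $Z_j\doteq Z(\CD_j)$ and
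\begin{equation}\label{eq:rank}
\CR\doteq1+\sum_{j=1}^{m-1}\BI(Z_j\prec Z_0),
\end{equation}
where $\prec$ is the usual order with ties broken by an independent uniform
permutation. We accept $H_0$ if and only if $\CR\le q$.

\subsection{The Reference Variables}\label{sec:stat}
Fix $\eps\in(0,1]$ and put
\[
t\doteq\min\{t_\eps,\ \ell/(18N)\},\qquad \nu\doteq9t\le1/2 .
\]
The statistic is built in three steps.

First, we separate the alternatives from the origin in the feature space. Given
$x\in\BX^N$, consider the closed convex hull of the vectors $\varphi(g)$ with
$g\in\CG_0$ and $\norm{g}_{[N]}>\eps$. If it is nonempty, its point nearest to
the origin has norm at least $\sqrt M$ by Theorem~\ref{thm:norm}, and the unit
vector in this direction has inner product at least $\sqrt M$ with the whole
hull. Fix a dense sequence in the unit sphere of $\RR^{2^N}$. As $\varphi$ is
bounded, the sequence has a first element $c(x)$ for which
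\begin{equation}\label{eq:sep}
\langle c(x),\varphi(g)\rangle\ge\sqrt M/2
\quad\text{whenever }\norm{g}_{[N]}>\eps,
\end{equation}
for $g\in\CG_0$. Map $c$ is measurable, since $\CG_0$ is countable, and by A1
property \eqref{eq:sep} extends to all $g\in\CG$. Let
\[
h_x(v)\doteq\sum_{I\subseteq[N]}c_I(x)\,\nu^{-|I|/2}\prod_{i\in I}v_i,
\qquad v\in\{-1,0,1\}^N .
\]

Second, we smooth the square of $h_x$. Let $Q$ be the distribution with
$Q(1)=Q(-1)=\nu/2$ and $Q(0)=1-\nu$. Given $v$, generate $V'$ coordinatewise and
independently: $V_i'=v_i$ with probability $1/3$, and otherwise $V_i'$ is a fresh
draw from $Q$. Define
\begin{equation}\label{eq:e}
T(x,v)\doteq\EE\big[h_x(V')^2\big].
\end{equation}
We have $T>0$, as $V'$ has full support and $h_x\not\equiv0$.

Third, we evaluate $T$ on a sample $\CD$. Draw $B$ from the binomial distribution
with parameters $N$ and $\nu$. If $B\le\ell$, choose a uniformly random
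$B$-element subset of $[\ell]$. For $i$ in this subset let $V_i\in\{-1,1\}$ be
drawn independently with mean $(Y_i-f(X_i))/2$, where $Y_i$ is the $i$th label of
$\CD$, and let $V_i\doteq0$ for all other $i\in[N]$. Let $(\tilde X,\tilde V)$ be
the pairs $(X_i,V_i)$ in a uniformly random order. Averaging over all these
auxiliary choices, we set
\begin{equation}\label{eq:Z}
Z(\CD)\doteq\EE\big[\,\BI(B\le\ell)\,T(\tilde X,\tilde V)\,\big|\,\CD\,\big].
\end{equation}

\subsection{Non-Asymptotic Guarantees}
\begin{theorem}\label{thm:test}
Assume A0, A1, A2 and B1, and consider the test given by \eqref{eq:rank} and
\eqref{eq:Z}. For every $\PX$, under $H_0$ we have
\begin{equation}\label{eq:level}
\PP(\CR\le q)=q/m .
\end{equation}
For every $\PX$ and every $f_*\in\CF$ with $\norm{g_*}_{\PX}\ge2\eps$ we have
\begin{equation}\label{eq:power}
\PP(\CR\le q)\le\frac{20}{\alpha}
\exp\Big(-\frac{c_b}{n(\eps)}\min\Big\{\ell,\frac{N}{S(\eps)}\Big\}\Big),
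\end{equation}
where $c_b\doteq10^{-7}(1-b^2)^2$.
\end{theorem}

For fixed error probabilities the test thus needs $O(n(\eps))$ labels and
$O(n(\eps)S(\eps))$ inputs, with constants that depend neither on $\BX$ nor on
$\CF$. Summing the geometric series in \eqref{eq:S} gives \eqref{eq:main} and the
following rates.

\begin{corollary}\label{cor:rates}
Suppose in addition that $n(a)=A\,a^{-\kappa}$, where $A\ge1$ and $\kappa\ge2$,
and let $\gamma\doteq1/\kappa$. Let $\ell=N\ge2$ and $\beta\in(0,1)$. For a
suitable $\eps$ and $C=C(A,\kappa,b,\alpha,\beta)$, the type II error probability
is at most $\beta$ for all $\PX$ and all $f_*\in\CF$ with
\[
\norm{g_*}_{\PX}\ge C\cdot
\begin{cases}
N^{-\gamma}, & \gamma>1/4,\\
(N/\log N)^{-1/4}, & \gamma=1/4,\\
N^{-\gamma/(2-4\gamma)}, & \gamma<1/4.
\end{cases}
\]
\end{corollary}

A distribution-free test yields an oracle test with the same number of labels,
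because the oracle can simulate unlabeled inputs. Hence, for $\gamma>1/4$, the
rate $N^{-\gamma}$ is attainable without knowing $\PX$ \emph{if and only if} it
is attainable, uniformly in $\PX$, with this knowledge. For the same reason the
order of the number of labels in \eqref{eq:main} is optimal whenever the oracle's
bound is. The next theorem shows that the additional inputs are needed as well.

\begin{theorem}\label{thm:lower}
For every $\kappa\ge4$ there are a countable $\BX$ and a convex symmetric class
$\CF$ such that, with $f\equiv0$, assumptions A1, A2 and B1 hold with
$n(a)=A\,a^{-\kappa}$ for some $A$, and the following is true. Let $\eps\le1/2$
and $\ell=N\le(2\eps)^{4-2\kappa}$. If a test has type I error probability at
most $\alpha$ for all input distributions, then its power is at most
$\alpha+1/20$ for some $\PX$ and some $f_*\in\CF$ with
$\norm{g_*}_{\PX}\ge\eps$.
\end{theorem}

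All proofs are given in the appendix. They also cover two further settings.

\begin{remark}[arbitrary inputs]
If $\ell=N$, the randomness of the inputs is used only to show that
$\norm{g_*}_{[N]}>\eps$ is likely. For any deterministic inputs and independent
labels, \eqref{eq:level} remains true, and so does \eqref{eq:power} for all
$f_*\in\CF$ with $\norm{g_*}_{[N]}>\eps$.
\end{remark}

\begin{remark}[Gaussian oracles]
Assumptions A2 and B1 enter only through inequality \eqref{eq:139}. Suppose that
the oracle instead observes $g_*$ in Gaussian white noise of level $n(a)^{-1/2}$
on $L_2(\mu)$. The second moment of the likelihood ratio is then
$\EE\exp(n(a)\langle g,g'\rangle_\mu)$, so \eqref{eq:139} holds with $b=0$.
Theorem~\ref{thm:test} follows with $c_b=10^{-7}$ for every candidate
$f:\BX\to[-1,1]$.
\end{remark}

\section{Examples}

We illustrate Corollary~\ref{cor:rates} on two familiar classes. In both cases we
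adjoin $f$ to the subspace of Proposition~\ref{prop:proj}.

Let $\CF$ be the unit ball of a separable reproducing kernel Hilbert space with a
measurable kernel satisfying $k(x,x)\le1$. For every $\mu$ the integral operator
of $k$ has trace at most $1$, so $\CF$ lies within $d^{-1/2}$ of the span of the
top $d$ eigenfunctions. Hence $\kappa=3$, and the exact test has rate $N^{-1/3}$
for every such kernel and every $\PX$.

Let $\CF$ be a H\"older ball of smoothness $s$ on $[0,1]^d$. Piecewise
polynomials of dimension $O(a^{-d/s})$ approximate it uniformly within $a/2$, so
$\kappa=2+d/(2s)$. The condition $\gamma>1/4$ becomes $s>d/4$, and we recover the
rate $N^{-2s/(4s+d)}$ of \cite{gl02} with an exact level and no condition on
$\PX$.

The oracle tests in these examples are quadratic, but Theorem~\ref{thm:test}
applies equally when they rely on thresholding or scanning, or are merely known
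to exist.

\section{Conclusions}

We have found the worst-case price of exact distribution-free testing over all
model classes: (1) it is a constant factor if the oracle's rate $N^{-\gamma}$ is
faster than $N^{-1/4}$; (2) for slower rates the exponent can drop to
$\gamma/(2-4\gamma)$, but no further; and (3) the price can always be paid in
unlabeled inputs. Inverting the tests gives exact confidence regions that exclude
any given false candidate at these rates.

The results have limitations. At $\gamma=1/4$ we do not know whether the
logarithm is necessary. The benchmark is the oracle's performance at its least
favorable input distribution, and not at the true one. Finally, our statistic
involves $2^N$ coefficients and we did not optimize the constants, so efficient
versions for particular classes remain to be found.

\appendix

\subsection{Proof of Theorem \ref{thm:norm}}

For a prior $\pi$, let $g$ and $g'$ be independent draws from $\pi$ and put
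\begin{gather*}
z_i\doteq g_ig_i',\qquad U\doteq\sum_{i=1}^Nz_i,\qquad
W\doteq\sum_{i=1}^Nz_i^2,\\
H_\lambda(\pi)\doteq\EE\,e^{\lambda U}.
\end{gather*}
The expectation of any monomial in $z_1,\dots,z_N$ is a square. Expanding the
exponential, we obtain the following fact.
\begin{itemize}
\item[(P)] For $\lambda_1,\dots,\lambda_N\ge0$, the quantity
$\EE\exp(\sum_i\lambda_iz_i)$ is at least $1$ and is nondecreasing in each
$\lambda_i$.
\end{itemize}

\begin{lemma}\label{lem:oracle}
Let $\pi$ be any prior, $\lambda>0$, $a\in(0,1]$ and
$\emptyset\ne I\subseteq[N]$. With $w\doteq\pi(\norm{g}_I\ge a)$ we have
\[
H_\lambda(\pi)\ge w^2\exp\Big(\frac{\sigma\lambda|I|}{n(a)}-\frac13\Big).
\]
\end{lemma}

\begin{proof}
We may assume that $w>0$. Let $U_I\doteq\sum_{i\in I}z_i$, and let $\EE_a$ denote
expectation when $\pi$ is replaced by $\pi_a$, its conditional version given
$\norm{g}_I\ge a$. By (P) and the positivity of the exponential,
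\[
H_\lambda(\pi)\ge\EE\,e^{\lambda U_I}\ge w^2\,\EE_a\,e^{\lambda U_I}.
\]
Let $\mu$ be the empirical distribution of $(x_i)_{i\in I}$, and take an oracle
test for $\mu$ at distance $a$ with $k\le n(a)$ observations. Let $L$ be the
likelihood ratio of the $\pi_a$-mixture of the laws of these observations with
respect to their law under $f$, and let $\EE_f$ refer to the latter. The test
shows that the total variation distance of the two laws is at least $1/3$, so
$\EE_fL^2\ge1+(\EE_f|L-1|)^2\ge13/9$. On the other hand, a direct computation
gives
\[
\EE_fL^2=\EE_a\bigg(1+\frac1{|I|}\sum_{i\in I}\frac{4z_i}{1-f(x_i)^2}\bigg)^k.
\]
The base of this power is nonnegative, being the expected product of two
likelihood ratios. Using $1+y\le e^y$, A2 and (P), we get
\begin{equation}\label{eq:139}
\EE_a\,e^{\lambda_0U_I}\ge\frac{13}9>e^{1/3},\qquad
\lambda_0\doteq\frac{4\,n(a)}{(1-b^2)|I|}.
\end{equation}
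If $\lambda\ge\lambda_0$, Jensen's inequality yields
$\EE_ae^{\lambda U_I}\ge e^{\lambda/(3\lambda_0)}$. If $\lambda<\lambda_0$, then
$\EE_ae^{\lambda U_I}\ge1\ge e^{\lambda/(3\lambda_0)-1/3}$ by (P). Finally,
$\lambda/(3\lambda_0)=\sigma\lambda|I|/n(a)$.
\end{proof}

\begin{lemma}\label{lem:profile}
For every prior $\pi$ and every $\lambda>0$,
\[
\log H_\lambda(\pi)\ge\frac\lambda\Delta\big(\EE\,W-16\,\eps^4N\big)-2 .
\]
\end{lemma}

\begin{proof}
By (P) we may assume that $\EE\,W>16\eps^4N$. Let $u_i\doteq\EE\,g_i^2$, so that
$\EE\,W=\sum_iu_i^2$. For $j\ge0$ with $a_j\doteq2^j\eps\le1$ let
$I_j\doteq\{i:4a_j^2\le u_i<16a_j^2\}$. Every index outside these sets has
$u_i<4\eps^2$, hence
\begin{align*}
\EE\,W-16\eps^4N&\le256\sum_ja_j^4|I_j|\\
&\le256\,S(\eps)\max_j\frac{|I_j|}{n(a_j)}.
\end{align*}
Let $(I,a)$ be a pair $(I_j,a_j)$ attaining the maximum. Then $I\neq\emptyset$
and
\[
y\doteq\frac{\sigma\lambda|I|}{n(a)}\ge\frac\lambda\Delta
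\big(\EE\,W-16\eps^4N\big),
\]
so it suffices to show $\log H_\lambda(\pi)\ge y-2$. This follows from (P) if
$y<2$, so let $y\ge2$.

Put $w_k\doteq\pi(\norm{g}_I\ge2^ka)$ for $k\ge0$. We have
\[
4a^2\le\EE\norm{g}_I^2\le a^2+3a^2\sum_{k\ge0}4^kw_k,
\]
therefore $w_k\ge8^{-k}/2$ for some $k$. For this $k$ we have $2^ka\le1$, and
$n(2^ka)\le4^{-k}n(a)$ by B1. Lemma~\ref{lem:oracle} at distance $2^ka$ gives
\[
\log H_\lambda(\pi)\ge4^ky-k\log64-\log4-\tfrac13\ge y-2,
\]
because $(4^k-1)y\ge6k\ge k\log64$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
Let $\Lambda\doteq\log\norm{\varphi_\pi}^2$. It is nonnegative, as the coordinate
of $\varphi_\pi$ indexed by the empty set is $1$. Define the convex functions
\[
\Phi(\lambda,\tau)\doteq\log\EE\,e^{\lambda U+\tau W},\qquad
\psi(\tau)\doteq\Phi(0,\tau).
\]
We have $\psi(0)=0$ and $0\le\psi'\le N$. Since $t\le1/2$ and
$\log(1+y)\ge y-y^2$ for $y\ge-1/2$, identity \eqref{eq:emb} implies
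\begin{equation}\label{eq:start}
\Phi(t,-t^2)\le\Lambda .
\end{equation}
We bound $\psi(t^2)$ by comparing two estimates of $\Phi$.

\emph{Step 1: a lower estimate.} Let $\tau,\lambda>0$. For a multi-index
$k=(k_1,\dots,k_N)$ write $g^{2k}\doteq\prod_ig_i^{2k_i}$. Whenever
$\EE\,g^{2k}>0$, let $\pi_k$ be the prior with density $g^{2k}/\EE\,g^{2k}$ with
respect to $\pi$, and let
\[
\omega_k\doteq e^{-\psi(\tau)}\,(\EE\,g^{2k})^2\prod_{i=1}^N
\frac{\tau^{k_i}}{k_i!}.
\]
Expanding $e^{\tau W}$ into a power series gives the identity of probability
measures
\[
e^{\tau W-\psi(\tau)}\,(\pi\otimes\pi)=\sum_k\omega_k\,(\pi_k\otimes\pi_k).
\]
Under the left side, $e^{\lambda U}$ has mean $e^{\Phi(\lambda,\tau)-\psi(\tau)}$
and $W$ has mean $\psi'(\tau)$. By the concavity of the logarithm and
Lemma~\ref{lem:profile}, applied to each $\pi_k$,
\begin{equation}\label{eq:low}
\begin{aligned}
\Phi(\lambda,\tau)-\psi(\tau)&\ge\sum_k\omega_k\log H_\lambda(\pi_k)\\
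&\ge\frac\lambda\Delta\big(\psi'(\tau)-16\eps^4N\big)-2 .
\end{aligned}
\end{equation}

\emph{Step 2: an upper estimate.} Let $0<\lambda\le t/2$ and $0<\tau\le2t^2$.
With $\eta\doteq\lambda/t$ and $\tau'\doteq(\tau+\eta t^2)/(1-\eta)$ we have
\[
(\lambda,\tau)=\eta\,(t,-t^2)+(1-\eta)\,(0,\tau'),
\]
and $0\le\tau'-\tau=\eta(\tau+t^2)/(1-\eta)\le6\lambda t$. Convexity,
\eqref{eq:start} and $\psi(\tau')\ge0$ give
$\Phi(\lambda,\tau)\le\eta\Lambda+\psi(\tau+6\lambda t)$. Consequently,
\begin{equation}\label{eq:up}
\Phi(\lambda,\tau)-\psi(\tau)\le\frac{\lambda\Lambda}t
+6\lambda t\,\psi'(\tau+6\lambda t).
\end{equation}

\emph{Step 3: a large derivative would blow up.} This step is in the spirit of
Borel's growth lemma \cite{hayman}. Let
\[
y_0\doteq64\,\eps^4N+(4\Lambda+96)\,\Delta/t .
\]
Suppose that $y\doteq\psi'(\tau)\ge y_0$ for some $\tau\in(0,2t^2]$, and take
$\lambda\doteq8\Delta/y\le t/2$. Then $\lambda y/\Delta=8$,
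$16\eps^4N\lambda/\Delta\le2$ and $\lambda\Lambda/t\le2$. Hence \eqref{eq:low}
and \eqref{eq:up} yield $2\le6\lambda t\,\psi'(\tau+6\lambda t)$, that is,
\begin{equation}\label{eq:double}
\psi'\Big(\tau+\frac{48\Delta t}{y}\Big)\ge\frac y{24\Delta t}\ge2y,
\end{equation}
where we used $t\le1/(48\Delta)$.

Assume now that $\psi'(t^2)\ge y_0$. Put $\tau_0\doteq t^2$ and
$\tau_{j+1}\doteq\tau_j+48\Delta t/\psi'(\tau_j)$. By induction,
\eqref{eq:double} gives for all $j$
\[
\psi'(\tau_j)\ge2^jy_0\quad\text{and}\quad
\tau_j\le t^2+96\Delta t/y_0\le2t^2 .
\]
This contradicts $\psi'\le N$. Thus $\psi'(t^2)<y_0$, and
\begin{equation}\label{eq:psi}
\psi(t^2)\le t^2y_0\le64\,t^2\eps^4N+\Lambda/12+2 .
\end{equation}

\emph{Step 4: conclusion.} Let $r\doteq\sigma tN/n(\eps)$. From
$S(\eps)\ge\eps^4n(\eps)$ and \eqref{eq:const} we get $32t^2\eps^4N\le r/384$.
Apply Lemma~\ref{lem:oracle} with $I=[N]$, $a=\eps$ and $w=1$, and then
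convexity, \eqref{eq:start} and \eqref{eq:psi}:
\[
\frac r2-\frac13\le\Phi(t/2,0)\le\frac{\Lambda+\psi(t^2)}2
\le\frac{13}{24}\Lambda+\frac r{384}+1 .
\]
It follows that $\Lambda\ge r/2-3$, which is \eqref{eq:M}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:test}}

The next lemma is a case of reverse hypercontractivity \cite{borell,mos13}. We
include a short proof with the constants that we need.

\begin{lemma}\label{lem:rhc}
Let $(V_i,V_i')$, $i\in[N]$, be independent pairs of finitely valued random
variables such that, for all $i$, $v$ and $v'$,
\[
\PP(V_i=v,\,V_i'=v')\ge\tfrac12\,\PP(V_i=v)\,\PP(V_i'=v').
\]
Then all nonnegative functions $F$ and $G$ satisfy
\[
\EE\big[F(V)^2G(V')^2\big]\ge\big(\EE F(V)\big)^2\big(\EE\,G(V')\big)^2 .
\]
\end{lemma}

\begin{proof}
Let $N=1$. We may assume that $\EE F=\EE\,G=1$. Let $s$ be the product of the
standard deviations of $F$ and $G$. The law of $(V,V')$ is the average of the
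product of its marginals and another coupling of the same marginals. Under the
product, $\EE F^2G^2\ge(1+s)^2\ge1+2s$. Under the other coupling,
$\EE F^2G^2\ge2\,\EE FG-1\ge1-2s$. Averaging proves the claim. For general $N$,
apply this case to the last pair, conditionally on the others, and use induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Under $H_0$ the samples $\CD_0,\dots,\CD_{m-1}$ are i.i.d.\ given the inputs, so
$\CR$ is uniform on $[m]$, as in \cite{ct19,tc21}. This proves \eqref{eq:level}.

Fix $x\in\BX^N$ and a function $g$ with values in $[-1,1]$. Let $V_1,\dots,V_N$
be independent with
\begin{equation}\label{eq:V}
\PP(V_i=0)=1-\nu,\quad\PP(V_i=\pm1)=\nu(1\pm g_i)/2,
\end{equation}
and let $V'$ be generated from $V$ as in \eqref{eq:e}. If $g=0$, then
$V'\sim Q^N$ and the functions $\nu^{-|I|/2}\prod_{i\in I}V_i'$ are orthonormal,
so
\begin{equation}\label{eq:null}
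\EE\,T(x,V)=\norm{c(x)}^2=1 .
\end{equation}
Now let $g\in\CG$ with $\norm{g}_{[N]}>\eps$. Since $\EE V_i'=\nu g_i/3$ and
$t=\nu/9$, property \eqref{eq:sep} gives
\[
\EE\,|h_x(V')|\ge\langle c(x),\varphi(g)\rangle\ge\sqrt M/2 .
\]
Moreover, $\PP(V_i'=v'\,|\,V_i)\ge\frac23Q(v')$ and
$\PP(V_i'=v')\le\frac43Q(v')$, so Lemma~\ref{lem:rhc} applies. Take
$F=1/T(x,\cdot)$ and $G=|h_x|$. By \eqref{eq:e} we have
$\EE[F(V)^2G(V')^2]=\EE F(V)$, hence $\EE F(V)\ge(\EE F(V))^2M/4$, that is,
\begin{equation}\label{eq:alt}
\EE\big[1/T(x,V)\big]\le4/M .
\end{equation}

We turn to random inputs. Let $(X^\circ,V^\circ)$ consist of $N$ i.i.d.\ pairs
with $X_i^\circ\sim\PX$ and with conditional law \eqref{eq:V}, where $g=g_*$ if
the sample is $\CD_0$, and $g=0$ if it is $\CD_j$ with $j\ge1$. For $k\le\ell$,
the law of $(\tilde X,\tilde V)$ given $B=k$ equals the law of
$(X^\circ,V^\circ)$ given that $V^\circ$ has exactly $k$ nonzero entries, and the
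two conditioning events have the same probability. Therefore, for every
measurable $J\ge0$,
\begin{equation}\label{eq:couple}
\EE\big[\BI(B\le\ell)J(\tilde X,\tilde V)\big]\le\EE\,J(X^\circ,V^\circ).
\end{equation}
In particular, $\EE Z_j\le1$ for $j\ge1$, by \eqref{eq:null}.

Let $\Gamma$ be the event $\norm{g_*}_{[N]}>\eps$, which does not depend on the
order of the inputs. As $\EE B\le\ell/2$, we have $\PP(B\le\ell)\ge1/2$, and the
conditional Cauchy--Schwarz inequality gives
\[
\tfrac14\le Z_0\cdot\EE\big[\BI(B\le\ell)/T(\tilde X,\tilde V)\,\big|\,\CD_0\big].
\]
With \eqref{eq:alt} and \eqref{eq:couple} we obtain
$\EE[\BI(\Gamma)/Z_0]\le16/M$. Thus, for $j\ge1$, again by Cauchy--Schwarz,
\[
\PP(Z_j\ge Z_0,\ \Gamma)\le\EE\Big[\BI(\Gamma)\sqrt{Z_j/Z_0}\Big]\le4/\sqrt M .
\]
If $\CR\le q$, then $Z_j\ge Z_0$ for at least $m-q=\alpha m$ indices $j\ge1$. By
Markov's inequality,
\[
\PP(\CR\le q)\le\PP(\Gamma^c)+\frac4{\alpha\sqrt M}.
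\]
The variables $g_*(X_i)^2$ lie in $[0,1]$ and have mean at least $4\eps^2$, so
the multiplicative Chernoff bound gives $\PP(\Gamma^c)\le e^{-N\eps^2}$. This is
at most $e^{-\ell/n(\eps)}$, because $\eps^2n(\eps)\ge n(1)\ge1$. Finally,
$4/\sqrt M\le18\exp(-\sigma tN/(4n(\eps)))$ and
\[
\frac{\sigma tN}4=\min\Big\{\frac{\sigma\ell}{72},
\frac{\sigma^2N}{49152\,S(\eps)}\Big\}
\ge c_b\min\Big\{\ell,\frac N{S(\eps)}\Big\},
\]
which proves \eqref{eq:power}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:proj}}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the subspace and let $K$ be its
kernel, so that $\iint K^2\,d\mu\,d\mu\le d$. Given $k\ge2$ observations, put
$\xi_i\doteq(Y_i-f(X_i))/2\in[-1,1]$ and
\[
\widehat\theta\doteq\frac1{k(k-1)}\sum_{i\ne j}\xi_i\xi_jK(X_i,X_j).
\]
Its mean is $\theta\doteq\norm{\Pi g_*}_\mu^2$, and by the variance formula for
U-statistics its variance is at most $4\theta/k+2d/(k(k-1))$. We have $\theta=0$
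if $f_*=f$, and $\theta\ge3a^2/4$ if $g_*\in\CG$ and $\norm{g_*}_\mu\ge a$. By
Chebyshev's inequality, rejecting when $\widehat\theta\ge3a^2/8$ is an oracle
test once $k$ exceeds a sufficiently large absolute multiple of $\sqrt d/a^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
\emph{The class.} For $j\ge1$ let $r_j\doteq2^{-j}$ and
$d_j\doteq\lceil r_j^{4-2\kappa}\rceil$. Let $\BK_j$ be a finite field of
characteristic two with at least $20d_j^2$ elements. Choose a set
$U_j\subset\BK_j$ containing exactly one element of each pair $\{u,u+1\}$, and a
map $\chi_j:\BK_j\to\{-1,1\}$ taking both values equally often. Let $\BX$ be the
disjoint union of the sets $\BX_j\doteq U_j\times\BK_j$. For a polynomial $p$
over $\BK_j$ of degree less than $2d_j$, let
$A_{j,p}\doteq\{(u,p(u)):u\in U_j\}\subset\BX_j$. Define
\[
g_{j,p}(u,p(u))\doteq r_j\,\chi_j(p(u+1))
\]
on $A_{j,p}$, and $g_{j,p}\doteq0$ elsewhere. Let $\CG$ be the convex hull of the
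functions $\pm g_{j,p}$, and let $\CF\doteq2\CG$ and $f\equiv0$. Then A2 holds
with $b=0$, and the rational convex combinations verify A1.

\emph{Oracle tests.} Fix any $\mu$ and $a\in(0,1]$, and put
$\delta\doteq(a/2)^{2\kappa-4}/16$. Call a point heavy if its mass is at least
$\delta$, and let $\mu'$ be the restriction of $\mu$ to the remaining points.
Call $(j,p)$ listed if $\mu'(A_{j,p})>w_j\doteq(a/2)^2/r_j^2$. This requires
$w_j<1$, that is, $r_j>a/2$.

We count the listed pairs as in Johnson's bound \cite{johnson}. Fix $j$ with
$r_j>a/2$. Two distinct polynomials agree at fewer than $2d_j$ points, so, as
$\kappa\ge4$,
\[
\mu'(A_{j,p}\cap A_{j,p'})\le2d_j\delta
\le4r_j^{-4}(a/2)^{8-2\kappa}\delta=w_j^2/4 .
\]
If there were $k\doteq\lceil2/w_j\rceil$ listed pairs with this $j$, then by
Bonferroni's inequality the union of their sets would have mass at least
$kw_j-k(k-1)w_j^2/8\ge2-3/4>1$. Hence there are at most $2/w_j=8r_j^2/a^2$ of
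them, and at most $3/a^2$ listed pairs in total.

Consider the span of the indicators of the heavy points and of the functions
$g_{j,p}$ with $(j,p)$ listed. Its dimension is at most
$1/\delta+3/a^2=O(a^{4-2\kappa})$. If $(j,p)$ is not listed, then the distance of
$g_{j,p}$ from this span is at most $r_j\sqrt{w_j}=a/2$. By convexity and
symmetry, all of $\CG$ is within $a/2$ of the span.
Proposition~\ref{prop:proj} now gives B1 with $n(a)=A\,a^{-\kappa}$, where $A$
depends only on $\kappa$.

\emph{The lower bound.} Choose $j$ with $\eps\le r_j<2\eps$, so that $N\le d_j$.
We compare two laws of the sample. In the first, $\PX$ is uniform on $\BX_j$ and
$f_*\equiv0$. In the second, we draw $p$ uniformly, let $\PX$ be uniform on
$A_{j,p}$, and take $f_*=2g_{j,p}$, for which $\norm{g_*}_{\PX}=r_j\ge\eps$.

Under both laws the first coordinates $u_1,\dots,u_N$ of the inputs are
independent and uniform on $U_j$, and under the second they are independent of
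$p$. They are distinct with probability at least $1-N^2/(2|U_j|)\ge19/20$.
Conditionally on distinct $u_1,\dots,u_N$, the $2N\le2d_j$ points $u_i$ and
$u_i+1$ are distinct, so the values of $p$ at these points are independent and
uniform. Hence, under the second law, the second coordinates $p(u_i)$ are
independent and uniform, and the labels are independent fair signs, independent
of the inputs. This is also the conditional law in the first case. The two laws
are therefore within $1/20$ in total variation. The power of the test, averaged
over $p$, is at most $\alpha+1/20$, and so it is at most $\alpha+1/20$ for some
$p$.
\end{proof}

\end{document}
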